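# Federated Linear Bandits with Finite Actions Chosen by an Eavesdropper

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated linear contextual bandits in which $M$ clients face finite action sets chosen by an adversary that reads their messages. The adversary observes neither rewards nor actions, and communication is unlimited. When the action sets are fixed in advance, FedSupLinUCB has total regret $\tilde O(\sqrt{dT})$ over $T$ pulls in dimension $d$, a factor $\sqrt M$ below that of clients who learn alone. We show that eavesdropping can remove this gain entirely. For $T\ge d^3$ and polynomially many actions $K\ge d^7$, we determine the minimax regret in two regimes. (1) For $M\le d^{1/4}$ it is $\tilde\Theta(\sqrt{MdT})$, so no protocol improves on silence by more than logarithmic factors. (2) For $M\ge d$ it is $\tilde\Theta(d^{3/4}\sqrt T)$, the rate against an adversary that sees every reward. Between these regimes our bounds differ by a factor of at most $\tilde O(d^{1/8})$.

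## 1 Introduction

In a federated linear bandit, clients that share one reward parameter pool their observations through a server. Fan et al. (2023) studied this problem with finite adversarial action sets. Their FedSupLinUCB algorithm has the single-player regret $\tilde O(\sqrt{dT})$, whereas clients that never communicate have total regret $\tilde O(\sqrt{MdT})$. The guarantee assumes an *oblivious* adversary, which fixes all action sets before the game.

Federation puts a particular strain on this assumption. Rewards are revealed privately, so it is reasonable to suppose that the action sets of an isolated client do not react to them. A federated client, however, reports what it has learned. In a recommender system, the platform that receives these reports often also prepares the next list of candidates. This leads to the question we study: *how much is collaboration worth if the action sets may depend on the messages?*

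Two protocols give immediate guarantees. The clients may stay silent, which keeps the adversary oblivious and costs a factor $\sqrt M$. They may instead publish everything, which makes the adversary fully adaptive and costs a factor $d^{1/4}$ (Jin, 2026). There is much room between these choices. Clients can hold data back, add noise, publish hashes, or merely confirm a guess made by another client. We prove that nothing improves on the better of the two simple protocols when $M\le d^{1/4}$ or $M\ge d$.

**Table 1: Comparison with related works** (logarithmic factors omitted, $d^7\le K\le\mathrm{poly}(d)$, $T\ge d^3$).

| System | Action sets react to | Lower bound | Upper bound | Reference |
|---|---|---|---|---|
| Single player | nothing | $\sqrt{dT}$ | $\sqrt{dT}$ | Chu et al. (2011) |
| Single player | actions and rewards | $d^{3/4}\sqrt T$ | $d^{3/4}\sqrt T$ | Jin (2026) |
| Federated | nothing | $\sqrt{dT}$ | $\sqrt{dT}$ | Fan et al. (2023) |
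| Federated, $M\le d^{1/4}$ | messages | $\sqrt{MdT}$ | $\sqrt{MdT}$ | **This work** |
| Federated, $d^{1/4}<M<d$ | messages | $\max\{d^{1/8},M^{1/4}\}\sqrt{dT}$ | $\min\{\sqrt M,d^{1/4}\}\sqrt{dT}$ | **This work** |
| Federated, $M\ge d$ | messages | $d^{3/4}\sqrt T$ | $d^{3/4}\sqrt T$ | **This work** |

**Main contributions.** The upper bounds in Table 1 follow from known algorithms. Our contributions are the lower bounds.

- We develop an adversary, called `Decoy`, together with a lower bound argument that places no restriction on the number, length or form of the messages.
- For every $M$ we prove regret $\tilde\Omega(\min\{M,d\}^{1/4}\sqrt{dT})$. With $M\ge d$ clients, reading the messages is thus as harmful as seeing all rewards.
- For $M\le d^{1/4}$ we prove regret $\tilde\Omega(\sqrt{MdT})$. Honest clients with a common parameter and unlimited bandwidth then gain at most logarithmic factors from collaborating.

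## 2 Related Works

With oblivious finite action sets, the single-player regret is $\tilde\Theta(\sqrt{dT})$ (Auer, 2002; Chu et al., 2011; Li et al., 2019). The closest work to ours is Jin (2026), which settles the case of action sets that depend on the whole history. We borrow its plan of hiding one good action among decoys in each of many phases. That adversary uses the rewards to compute the learner's Gaussian posterior. Ours cannot do so, since the learner decides what is revealed and may keep most of its data private.

Known lower bounds for distributed bandits show that collaboration fails when communication is *too scarce* (Wang et al., 2020; He et al., 2022; Amani et al., 2023), or that it is limited by differential privacy (Huang et al., 2023). Likewise, the distributed detection bounds of Shamir (2014) and Braverman et al. (2016) restrict the bits or the information sent. We impose no such restriction. The harm done by released statistics is the subject of adaptive data analysis (Hardt and Ullman, 2014; Dwork et al., 2015), where one curator holds all the data.

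Our proofs use three standard ideas: the rectangle property of protocols (Bar-Yossef et al., 2004), soft covering (Wyner, 1975; Chatterjee and Diaconis, 2018), and sampling from a mixture to obtain uniform convergence (Schapire et al., 1998).

## 3 System Model and Preliminaries

### 3.1 Problem Formulation

There are $M$ clients and one server. In round $t\in[T]$, one client receives $K$ actions in the unit ball of $\mathbb R^d$ and pulls one of them. It privately observes the inner product of that action with an unknown $\theta$, $\|\theta\|\le1$, plus independent $N(0,1)$ noise. The arrival order is arbitrary but fixed in advance, and no client is active more than $2T/M$ times. The regret $R_T$ sums, over all rounds, the difference between the best mean reward on offer and that of the pulled action.

**Protocols.** Before and after each pull, the participants may exchange finitely many messages of any length, including real vectors. A message is a randomized function of what its sender has seen, and silence counts as an empty message. Different participants have independent random coins. Any common seed is treated as a message.

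**Eavesdropping adversary.** The adversary knows $\theta$ and the protocol, and is computationally unbounded. It chooses each action set using its own coins and the messages sent so far. We write
$$R^*=\inf_{\text{protocol}}\ \sup_{\theta,\ \text{adversary}}\ \mathbb E[R_T].$$

### 3.2 Preliminaries

**Two baselines.** We use the following single-player bounds on expected regret.

- For oblivious action sets, $O(\sqrt{dT\log T\log K})\cdot\mathrm{poly}(\log\log(KT))$ is achievable (Li et al., 2019, Theorem 1).
- For action sets that depend on $\theta$ and the whole history, with $K\ge d\ge2$ and $T\ge d$, $O(\log(2dT)\sqrt{dT}\,(d\log K)^{1/4})$ is achievable (Jin, 2026, upper bound for large menus).

Silent clients can each run the first algorithm. Clients that publish everything can jointly run the second. Hence, for $K,T\ge d$,
$$R^*=\tilde O\big(\min\{\sqrt M,\ d^{1/4}\}\sqrt{dT}\big).\tag{1}$$

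**Parties.** For $m\le M$, divide the clients into $m$ groups of nearly equal size, called *parties*, and add the server to the first. Each party makes at most $n=4T/m$ pulls. Its *private history* $H_i$ consists of its coins, actions and rewards. Grouping is only a device of the analysis and does not change the protocol.

**Notation.** Let $\iota=\ln d$ and $k=\lfloor d/2\rfloor$, and let $\mathcal N$ denote $N(0,I_k)$. The symbols $c,C$ denote positive absolute constants. All $o(1)$ terms refer to $d\to\infty$ and are uniform in every other quantity. In the lower bounds we take $K=d^7$, since further actions can be zero vectors. For two laws, we write $P\preceq P'$ if they have the same null sets and
$$P(E)\le(1+o(1))P'(E)+O(d^{-2})\quad\text{for every event }E.$$
This relation passes to marginals and can be chained a bounded number of times. It implies $\mathrm{TV}(P,P')=o(1)$.

## 4 The `Decoy` Framework

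**Building block: a hidden good action.** The horizon is divided into $L$ phases of nearly equal length. The parameter is proportional to a sum of independent Gaussian vectors, and the good action of phase $\ell$ is close to the $\ell$-th summand. Earlier rewards carry information about this summand. The adversary neutralizes the published part of that information by drawing the other actions from the same conditional law as the good one.

**Decoy.** Algorithm 1 has a signal level $\beta$, a mask dimension $h$, and an option to issue hints. Sections 5 and 6 explain hints and masks. Set
$$L=\lceil10^4(\beta^2+1)\rceil,\qquad \gamma=\beta/\sqrt{kT},\qquad \sigma_\varphi=k/(\iota\sqrt h)\ \text{ if }h>0 .$$
The coordinates consist of one common block of size $k$ and one block of size $h$ for each party.

The *view* consists of all messages and everything that Algorithm 1 *discloses*. Disclosures serve only the analysis, and the protocol does not use them. Let $F_\ell$ be the view at the start of phase $\ell$.

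---

**Algorithm 1: `Decoy`**

1. Draw independent $w_1,\dots,w_{L+1}\sim\mathcal N$ and $\varphi_1,\dots,\varphi_m\sim N(0,\sigma_\varphi^2I_h)$. Set $\vartheta=\sum_jw_j$ and $\theta=3\sqrt k\,\gamma\,(\vartheta,\varphi_1,\dots,\varphi_m)$, padded with zeros.
2. For $\ell=1,\dots,L$:
   1. Let $\nu_\ell$ be the law of $w_\ell$ given $F_\ell$. Let $\kappa_\ell$ be a coupling of $x\sim\mathcal N$ and $v\sim\nu_\ell$ that minimizes $\mathbb E\|x-v\|^2$.
   2. Draw $x_\ell^*\sim\kappa_\ell(\cdot\mid v=w_\ell)$. If hints are on, draw $\zeta_\ell\sim N(\langle x_\ell^*,\vartheta\rangle,Lk)$.
   3. Draw a list of $K$ independent *decoys* $(x_a,v_a,y_a)\sim\kappa_\ell\otimes N(0,I_h)$.
   4. Toss a fair coin. On heads the phase is *planted*: replace $(x_a,v_a)$ by $(x_\ell^*,w_\ell)$ at a uniformly random position $a^*$. On tails the phase is *null*.
   5. Disclose the list. Throughout the phase, action $a$ of party $i$ has $x_a/(3\sqrt k)$ in the common block, $y_a/(3\sqrt k)$ in block $i$, and zeros elsewhere.
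   6. After the phase, disclose the coin, $a^*$, $w_\ell$, $x_\ell^*$ and any hint $\zeta_\ell$.

---

Action $a$ has mean reward $\gamma(\langle x_a,\vartheta\rangle+\langle y_a,\varphi_i\rangle)$. Two safeguards, both determined by the view, replace actions by the zero vector. We call such actions *blank*.

- Action $a$ is blank if $\|x_a\|^2>4k$, $\|y_a\|^2>4h$ or $\|x_a-v_a\|^2>L$.
- If $h>0$, let $s=\lfloor h/(10^3\iota)\rfloor$. All actions are blank from the first phase in which the lists disclosed so far violate
$$\|X_S\|\le2\sqrt k,\qquad \tfrac12\sqrt h\le\sigma_{\min}(Y_S)\le\|Y_S\|\le2\sqrt h\qquad\text{for all }1\le|S|\le s.\tag{2}$$
Here $X_S$ and $Y_S$ have rows $x_a$ and $y_a$ for the entries $a\in S$.

Conditionally on $\theta$, Algorithm 1 is an eavesdropping adversary. It succeeds whenever each single party is only weakly tied to the others, in the following sense.

**Definition 1.** Fix a round $t$ in phase $\ell$. Let $V$ be the view just before the action $a_t$ is chosen, and take the private histories just after that choice. Let $P$ be the law of $(V,w_\ell,H_1,\dots,H_m)$ given that phase $\ell$ is null. Party $i$ is *detachable* at round $t$ if there is a law $P^i$ such that $P\preceq P^i$ and, under $P^i$, $H_i$ is independent of $(w_\ell,H_{-i})$ given $V$.

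**Proposition 1.** *Let $d$ be sufficiently large, $T\ge d^3$ and $\beta^2\le\sqrt d/\iota^3$. Suppose that either $h=0$ and $m\le d$, or $h=\lfloor k/m\rfloor$ and $m\le d^{1/4}$. If every party is detachable at every round, then the protocol has expected regret at least $c\beta\sqrt{dT}$ against `Decoy` for some $\|\theta\|\le1$.*

We sketch the argument here and prove it in Appendix B. The whole game reveals $O(\beta^2+1)$ nats about the unused summand $w_{L+1}$. By symmetry, the messages of a typical null phase barely change the likelihood of a *fresh* candidate for $w_\ell$.

This alone is not enough, because the clients see the list. A single player holding all the data could rule out exactly the listed candidates while saying almost nothing about any others. Detachability prevents this. It lets us approximate the likelihood of the view using polynomially many sampled histories per party. Such approximations form a class too small to separate $K$ listed candidates from fresh ones. Most listed candidates therefore remain plausible.

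## 5 Many Clients

With many clients, each one has so little data that we can detach it directly.

### 5.1 Construction

We run `Decoy` with $m=\min\{M,d\}$, $\beta^2=\sqrt m/\iota^3$, $h=0$, and hints on. The good actions of earlier phases need special care, because the coupling can correlate them with later summands. The hints place approximations of their mean rewards in the view.

### 5.2 Performance Analysis

**Theorem 1.** *There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$, $K\ge d^7$, $T\ge d^3$ and every $M$,*
$$R^*\ \ge\ c\,\frac{\min\{M,d\}^{1/4}\sqrt{dT}}{\ln^{3/2}d}.$$
*In particular, $R^*=\tilde\Theta(d^{3/4}\sqrt T)$ when $M\ge d$ and $K$ is polynomial in $d$.*

*Remark 1.* Jin (2026) proves the lower bound $\Omega(d^{3/4}\sqrt T)$, already for $K=d$, with an adversary that observes all actions and rewards. Theorem 1 obtains this rate, up to logarithms and with more actions, against an adversary that observes only what the learner chooses to send.

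*Remark 2.* The $\tilde O(\sqrt{dT})$ guarantee of FedSupLinUCB cannot be extended to an eavesdropper once $M$ is any fixed positive power of $d$. Changing the communication criterion, the layers or the transmitted statistics does not help.

The proof is in Appendix C. The summands not yet disclosed contribute about $\gamma\sqrt{Lk}$ to the mean of a decoy. Removing them from one party's rewards causes a total squared shift of about $n\gamma^2Lk\asymp\beta^2L/m$, which is small.

## 6 Few Clients

To match the silent protocol we need $\beta^2\approx m$. The shift above is then of order $m$, and a different construction is required.

### 6.1 Construction

The obstacle is that all parties may pull the same decoy throughout a phase. Over many phases their private data become strongly correlated. Such correlation can be turned into a key that is hidden from the view (Maurer, 1993).

The adversary cannot see these pulls, but it can make them uninformative in advance. The private block $\varphi_i$ acts as a *mask*. Repeated pulls of action $a$ measure only $\langle x_a,\vartheta\rangle+\langle y_a,\varphi_i\rangle$, and the second term is independent across parties. All clients still share the single parameter $\theta$, and the masks are too small to change which action is good.

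We run `Decoy` with $m=\min\{M,\lfloor d^{1/4}\rfloor\}$, $\beta^2=m/\iota^3$, $h=\lfloor k/m\rfloor$, and hints off.

### 6.2 Performance Analysis

**Theorem 2.** *There are absolute constants $c,d_0>0$ such that, for $d\ge d_0$, $K\ge d^7$, $T\ge d^3$ and every $M$,*
$$R^*\ \ge\ c\,\frac{\sqrt{\min\{M,d^{1/4}\}\,dT}}{\ln^{3/2}d}.$$
*In particular, $R^*=\tilde\Theta(\sqrt{MdT})$ when $M\le d^{1/4}$ and $K$ is polynomial in $d$.*

*Remark 3.* Fan et al. (2023, Remark 2) observe that communication reduces the average per-client regret by a factor $\sqrt M$. For $M\le d^{1/4}$, Theorem 2 shows that an eavesdropper removes this factor up to logarithms. The optimal rate is attained without sending a message.

*Remark 4.* The absence of a shared secret is essential. Clients with a common secret random string could exchange every observation under a one-time pad. The messages would then be independent of the data, and regret $\tilde O(\sqrt{dT})$ would be achievable again.

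The proof is in Appendix D. The mask bounds a party's precision about $\vartheta$ in *every* direction. The dependence of its rewards on the later summands can therefore be simulated from one very noisy measurement. We detach the party by resampling, for everyone else, the small component of the parameter that this measurement reveals. The total squared shift is $O(mL^3/d)$, which is small for $m\le d^{1/4}$.

## 7 Conclusion

We studied federated linear bandits whose finite action sets may depend on the communication. Up to logarithmic factors, silence is minimax optimal for $M\le d^{1/4}$, and full disclosure is minimax optimal for $M\ge d$. We have not determined the rate for $d^{1/4}<M<d$, where we conjecture that (1) remains tight. The requirement $K\ge d^7$ has not been optimized, and our results do not cover computationally bounded eavesdroppers.

## A Supporting Lemmas

**Lemma 1** (Talagrand, 1996). *Every law $\nu$ on $\mathbb R^k$ has a coupling with $\mathcal N$ satisfying $\mathbb E\|x-v\|^2\le2\,\mathrm{KL}(\nu\|\mathcal N)$.*

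Optimal couplings can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).

**Lemma 2** (Davidson and Szarek, 2001). *For a $p\times q$ standard Gaussian matrix with $p\le q$, each of the events $\sigma_{\max}>\sqrt q+\sqrt p+r$ and $\sigma_{\min}<\sqrt q-\sqrt p-r$ has probability at most $e^{-r^2/2}$.*

**Lemma 3** (Massart, 1990). *The empirical distribution function of $K$ i.i.d. real variables is uniformly within $\epsilon$ of the true one, except with probability at most $2e^{-2K\epsilon^2}$.*

**Lemma 4.** *Suppose two processes with laws $P,P'$ differ only in the conditional means of finitely many unit-variance Gaussian observations, by amounts $\Delta_\tau$ determined by the past. If $\sum_\tau\Delta_\tau^2\le C\iota^{-2}$ with $P$-probability $1-O(d^{-2})$, then $P\preceq P'$.*

*Proof.* Under $P$, we have $\ln(dP/dP')=\sum\Delta_\tau\epsilon_\tau+\frac12\sum\Delta_\tau^2$ with conditionally standard Gaussian $\epsilon_\tau$. The exponential martingale bound gives
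$$P\Big(\sum\Delta_\tau\epsilon_\tau>\iota^{-1/4},\ \sum\Delta_\tau^2\le C\iota^{-2}\Big)\le e^{-\iota^{3/2}/(2C)}=O(d^{-2}).$$
So $dP/dP'\le1+o(1)$ outside an event of $P$-probability $O(d^{-2})$. ∎

**Lemma 5.** *Let $Q$ have density $D$ with respect to $\rho$. Form a sequence of $N$ independent draws from $\rho$, and replace a uniformly random one by a draw from $Q$. For every $B>0$, the law of this sequence is within total variation distance $Q(D>B)+\sqrt{B/N}$ of $\rho^{\otimes N}$.*

*Proof.* Its density with respect to $\rho^{\otimes N}$ is the average of $D$ over the sequence. The average of $D\mathbf 1\{D\le B\}$ has variance at most $B/N$. The average of $D\mathbf 1\{D>B\}$ is nonnegative with mean $Q(D>B)$. Hence the $L^1$ distance of the density from $1$ is at most $\sqrt{B/N}+2Q(D>B)$. ∎

**Lemma 6.** *Let $z\sim N(\lambda u,\lambda I)$ given $u$. There is a randomized device, given $z$ but not $u$, with the following property. Suppose a process that may know $u$, and that accesses $z$ only through the device, submits vectors $g_1,g_2,\dots$ with $\sum g_\tau g_\tau^\top\prec\lambda I$. Then the $\tau$-th answer has law $N(\langle g_\tau,u\rangle,1)$ given $u$ and the past of the process.*

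*Proof.* The device keeps a matrix $B$ and a vector $z_B$, initially $\lambda I$ and $z$. We maintain that $z_B\sim N(Bu,B)$ given $u$ and the past of the process.

On query $g$, let $B'=B-gg^\top$. For independent $e\sim N(\langle g,u\rangle,1)$ and $z'\sim N(B'u,B')$, the statistic $ge+z'$ is sufficient for $u$ and has law $N(Bu,B)$. The device draws $(e,z')$ from its conditional law given $ge+z'=z_B$, which does not involve $u$. It answers $e$ and keeps $(B',z')$. The pair $(e,z')$ has the stated product law, which completes the induction. ∎

## B Lemmas for the `Decoy` Framework

Throughout this appendix we assume the conditions of Proposition 1, so $L=o(\sqrt d/\iota)$. Two facts follow from Algorithm 1.

- Given $F_\ell$, the disclosed list is i.i.d. from $\kappa_\ell\otimes N(0,I_h)$ under either outcome of the coin. Hence the listed pairs $(x_a,y_a)$ of all phases are i.i.d. standard Gaussian.
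- The pair $(x_a,y_a)$ of a decoy is independent of everything drawn before its phase.

**Lemma 7.** *Let $J_\ell$ be the mutual information between $w_\ell$ and the view just before step 2.6, given $F_\ell$ and given that phase $\ell$ is null. Then $I(w_\ell;F_\ell)\le2L/10^4$ for all $\ell$, and $J_\ell\le8/10^4$ for at least half of the phases.*

*Proof.* Condition on $w_1,\dots,w_L$ and all $\varphi_i$, and reveal all private histories. This can only increase the information about $w_{L+1}$. The only steps that now involve $w_{L+1}$ are rewards and hints, so its posterior is always Gaussian with covariance at most $I$. Each reward contributes at most $\gamma^2\cdot4k/2$ nats. Each hint contributes at most $\mathbb E\|x_\ell^*\|^2/(2Lk)=1/(2L)$. Thus the final view satisfies
$$I(w_{L+1};F_{L+1})\le2\beta^2+\tfrac12\le2L/10^4 .$$

The view $F_\ell$ depends on $w_\ell$ and $w_{L+1}$ only through their sum, and so does its continuation in a null phase before step 2.6. The two vectors can therefore be exchanged. This gives the first claim. Since the coin is fair, independent of the past and later disclosed, it also gives $J_\ell\le2I(w_{L+1};F_{\ell+1}\mid F_\ell)$. By the chain rule, $\sum_\ell J_\ell\le4L/10^4$. ∎

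**Lemma 8.** *Given that phase $\ell$ is planted, the following holds with probability at least $0.99$: $\|\theta\|\le1$, and for every party the mean of action $a^*$ exceeds that of every other action by at least $\gamma k/4$.*

*Proof.* Lemmas 1 and 7 and Markov's inequality give $\|x_\ell^*-w_\ell\|^2\le L$, except with probability $4/10^4$. The following statements each hold with probability $1-o(1)$.

- The norm conditions on entry $a^*$ hold.
- If $h>0$, condition (2) holds. Indeed, there are at most $(KL+1)^s\le e^{h/125}$ sets $S$, and each fails with probability at most $3e^{-h/32}$ by Lemma 2 with $r=\sqrt h/4$.
- $\|\vartheta\|\le2\sqrt{(L+1)k}$, and $\|\varphi_i\|\le2k/\iota$ for all $i$.
- $\langle w_\ell,\vartheta\rangle=(1+o(1))k$.
- By a Gaussian union bound, $|\langle x_a,\vartheta\rangle|\le C\sqrt\iota\,\|\vartheta\|=o(k)$ for all decoys, and $|\langle y_a,\varphi_i\rangle|\le C\sqrt\iota\,\|\varphi_i\|=o(k)$ for all $a,i$.

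On these events, $|\langle x_\ell^*-w_\ell,\vartheta\rangle|=O(L\sqrt k)=o(k)$. So $a^*$ is not blank and has mean $(1+o(1))\gamma k$, while all other means are $o(\gamma k)$. Finally,
$$\|\theta\|^2\le C\,\frac{\beta^2}{T}\big(Lk+mk^2\mathbf 1\{h>0\}\big)=o(1).\qquad∎$$

**Information encoding.** Let $(x_\tau,y_\tau)$ be the entry that party $i$ pulls in round $\tau$, taken to be zero if it is blank. Given the $w_j$ and the past, $\varphi_i$ is Gaussian. Its mean is affine in $\vartheta$, and its covariance depends only on the party's pulls. Hence there are $\alpha_\tau$, $s_\tau>0$ and $g_\tau$, computed from the view and the party's history, such that the normalized reward satisfies
$$\tilde r_\tau=(r_\tau-\alpha_\tau)/s_\tau\sim N(\langle g_\tau,\vartheta\rangle,1)$$
given the $w_j$ and the past. From now on $\varphi_i$ is integrated out in this way. For $h=0$, simply $\tilde r_\tau=r_\tau$ and $g_\tau=\gamma x_\tau$.

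Put $A_i=\sum g_\tau g_\tau^\top$ and $b_i=\sum\tilde r_\tau g_\tau$, summing over the party's rewards. Comparing the quadratic terms of the log-likelihood in $\vartheta$ gives
$$e^\top A_ie=\min_\varphi\Big\{\gamma^2\sum_\tau(\langle x_\tau,e\rangle-\langle y_\tau,\varphi\rangle)^2+\|\varphi\|^2/\sigma_\varphi^2\Big\}.\tag{3}$$
In particular, $\sum_i\operatorname{tr}A_i\le4\beta^2$.

Now fix a round $t$ in phase $\ell$, with $V$ and $P$ as in Definition 1. Write
$$G=(V,a_t),\quad F=F_\ell,\quad\nu=\nu_\ell,\quad\vartheta_{<\ell}=\sum_{j<\ell}w_j,\quad u=\sum_{j>\ell}w_j .$$
Let $P^\circ$ be the law obtained by replacing $\vartheta$ with $0$ in all rewards and hints. Every other conditional distribution is kept, including the maps $F_j\mapsto\kappa_j$. With $u$ included among the variables,
$$\frac{dP}{dP^\circ}=\Lambda(\vartheta)\prod_{i=1}^m E_i(\vartheta;H_i),\qquad E_i(\vartheta;H_i)=\exp\big(\langle b_i,\vartheta\rangle-\tfrac12\vartheta^\top A_i\vartheta\big).\tag{4}$$
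Here $\Lambda$ is the likelihood ratio of the earlier hints, a function determined by $F$.

Under $P^\circ$, the pair $(w_\ell,u)$ is independent of $(G,H_1,\dots,H_m)$. Moreover, the histories are independent given $V$, and also given $G$. This is the rectangle property. The parties and the adversary start with independent randomness. Each item added to the view depends on the earlier view and the randomness of just one of them, so conditioning on it preserves independence.

Let $P_i^\circ$ be the law of $H_i$ given $G$ under $P^\circ$, and let $\pi=d\mathcal N/d\nu$. With $\vartheta=\vartheta_{<\ell}+v+u$ and $u$ drawn from its prior, define
$$f_i(\vartheta)=\int E_i(\vartheta;H)\,P_i^\circ(dH),\qquad Z(v)=\mathbb E_u\Big[\Lambda(\vartheta)\prod_if_i(\vartheta)\Big],\qquad R(v)=\frac{\pi(v)Z(v)}{\int Z\,d\mathcal N}.$$

**Lemma 9.** *Under $P$, the law of $w_\ell$ given $G$ is $R(v)\nu(dv)$. Given instead that phase $\ell$ is planted,*
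$$\Pr(a_t\ne a^*)=\mathbb E_P\Big[\frac1K\sum_{a\ne a_t}R(v_a)\Big].$$

*Proof.* Integrating (4) gives $P(dG,dv)=Z(v)\,\mathcal N(dv)\,P^\circ(dG)$, which proves the first claim.

Consider the planted version of $P^\circ$ with $a^*=a$. There $w_\ell\sim\mathcal N$ given $F$, so the pair at position $a$ has law $\pi(v)\kappa_\ell(dx,dv)$. Given the list, everything evolves as in the null version. Thus $(G,H,a^*=a)$ has law $K^{-1}\pi(v_a)P^\circ(dG,dH)$, and $w_\ell=v_a$. Formula (4) also holds between the planted versions. Multiplying by it and integrating out $H$ and $u$, the planted law of $(G,a^*=a)$ is
$$K^{-1}\pi(v_a)Z(v_a)P^\circ(dG)=K^{-1}R(v_a)P(dG).\qquad∎$$

The next lemma approximates $Z$ by a function with a short description, however long the messages are.

**Lemma 10.** *There is a finite family $\mathcal Z$ of functions, determined by $F$, with $\ln|\mathcal Z|=O(d^6\iota^3)$. There is also a nonnegative random function $\hat Z$, drawn from $G$ with fresh randomness, such that:*

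*(a) $\mathbb E[\hat Z(v)\mid G]\le Z(v)$ for every $v$;*

*(b) under $P$, $\hat Z(w_\ell)\ge\frac34Z(w_\ell)$ with probability $1-o(1)$;*

*(c) some positive multiple of a member of $\mathcal Z$ is everywhere within a factor $\sqrt2$ of $\hat Z$.*

*Proof.* **Sampling.** Since $a_t$ is a function of one history, the independence in Definition 1 also holds given $G$. Let $\rho_i$ be the law of $H_i$ given $G$ under $P^i$. Independently for each $i$, draw $N=\lceil d^3\iota^2\rceil$ histories $H_i^1,\dots,H_i^N$ from $\rho_i$, and set
$$f_i^+(\vartheta)=\frac1N\sum_{j=1}^N\frac{dP_i^\circ}{d\rho_i}(H_i^j)\,E_i(\vartheta;H_i^j),\qquad Z^+(v)=\mathbb E_u\Big[\Lambda(\vartheta)\prod_if_i^+(\vartheta)\Big].$$
Then $\mathbb E[Z^+(v)\mid G]=Z(v)$.

Suppose that each true history $H_i$ replaces a uniformly random member of the $i$-th sample. By (4), given $(G,w_\ell)$, the resulting samples have density $Z^+(w_\ell)/Z(w_\ell)$ with respect to the original ones. We undo the replacements one party at a time.

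Let $D_i$ be the density, with respect to $\rho_i$, of the $P$-law of $H_i$ given $(G,w_\ell,H_{-i})$. Under $P^i$ it has mean one, so $P^i(D_i>d\iota)\le1/(d\iota)$. Detachability gives $P(D_i>d\iota)\le2/(d\iota)+O(d^{-2})$. Apply Lemma 5 conditionally on $(G,w_\ell,H_{-i})$, and sum over the $m\le d$ parties:
$$\frac12\,\mathbb E\Big|\frac{Z^+(w_\ell)}{Z(w_\ell)}-1\Big|\le m\Big(\frac2{d\iota}+O(d^{-2})+\sqrt{\frac{d\iota}N}\Big)=o(1).\tag{5}$$

**Truncation.** Obtain $\hat Z$ from $Z^+$ by inserting $\mathbf 1\{\|\vartheta\|\le d\}$ in the expectation and deleting all sampled histories with $\|b_i\|>d^2$. Since $\hat Z\le Z^+$, (a) holds. Also,
$$\mathbb E\,\frac{Z^+(w_\ell)-\hat Z(w_\ell)}{Z(w_\ell)}=P\big(\|\vartheta\|>d\ \text{ or }\ \max_i\|b_i\|>d^2\big)=o(1).$$
The last step uses $\mathbb E\|\vartheta\|^2=(L+1)k$, $\|A_i\|\le4\beta^2$, and $\sum_i\mathbb E\|b_i-A_i\vartheta\|^2=\sum_i\mathbb E\operatorname{tr}A_i\le4\beta^2$. Together with (5), this proves (b).

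**Rounding.** Each truncated $f_i^+$ is either zero or a sum $\sum_jc_je^{p_j(\vartheta)}$ of at most $N$ terms. Each $p_j$ is a quadratic polynomial with no constant term and coefficients at most $d^2$ in absolute value, and $|p_j|\le2d^3$ on the ball $\|\vartheta\|\le d$.

Rescale so that $\max_jc_j=1$, and delete the terms with $c_j<e^{-5d^3}$. Round each $\ln c_j$ and each coefficient to a multiple of $d^{-6}$. Apart from the rescaling, this changes the sum by a factor $1+O(d^{-3})$ on the ball. It changes the product of the $m$ sums by a factor $1+o(1)$. There are $\exp(O(mNk^2\iota))$ rounded products. Let $\mathcal Z$ consist of the functions of $v$ obtained by substituting them in the definition of $\hat Z$. This family depends only on $F$ and satisfies (c). ∎

**Lemma 11.** *If $J_\ell\le8/10^4$, then $\Pr(a_t\ne a^*)\ge1/5$ given that phase $\ell$ is planted.*

*Proof.* Work under $P$. Let $v'\sim\nu$ be independent of everything else given $F$. By Lemma 9,
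$$\epsilon:=\mathrm{TV}\big((G,w_\ell),(G,v')\big)=\mathbb E(1-R(v'))_+ .$$
Let $i$ be the active party. Draw $a'$ from the $P^i$-law of $a_t$ given $V$, using fresh randomness. By detachability, $(V,a_t,w_\ell)$ and $(V,a',w_\ell)$ are within distance $2\,\mathrm{TV}(P,P^i)=o(1)$. The same then holds for $(V,a_t,v')$ and $(V,a',v')$. By Pinsker's inequality, $(V,a',w_\ell)$ and $(V,a',v')$ are within distance $\sqrt{J_\ell/2}$. Hence $\epsilon\le0.02+o(1)$.

Set $\hat R=\pi\hat Z/\int Z\,d\mathcal N$. Lemma 10(b) gives $\hat R(v')\ge\frac34R(v')$ with probability at least $1-\epsilon-o(1)$. Markov's inequality gives $R(v')\ge\frac23$ with probability at least $1-3\epsilon$. Therefore
$$\mathbb E\,\nu\{\hat R\ge\tfrac12\}\ge0.92-o(1).$$

By Lemma 10(c), some set of the form $\{\pi\tilde Z\ge\xi\}$, with $\tilde Z\in\mathcal Z$ and $\xi>0$, contains $\{\hat R\ge\frac12\}$ and is contained in $\{\hat R\ge\frac14\}$. Given $F$, the $v_a$ are i.i.d. from $\nu$, while $\pi$ and $\mathcal Z$ are fixed. By Lemma 3, the empirical measures of all sets of this form are within $d^{-1/4}$ of their $\nu$-measures, except with probability $2|\mathcal Z|e^{-2d^{6.5}}=o(1)$. So the expected fraction of indices $a$ with $\hat R(v_a)\ge\frac14$ is at least $0.92-o(1)$.

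Finally, $a_t$ and all $v_a$ are determined by $G$. Lemmas 9 and 10(a) give
$$\Pr(a_t\ne a^*)\ge\mathbb E\Big[\frac1K\sum_{a\ne a_t}\hat R(v_a)\Big]\ge\frac14\Big(0.92-o(1)-\frac1K\Big)\ge\frac15.\qquad∎$$

*Proof of Proposition 1.* By Lemma 7, at least $T/4$ rounds lie in phases with $J_\ell\le8/10^4$. Consider any such round. By Lemmas 8 and 11, with probability at least $\frac12(\frac15-0.01)$ we have $\|\theta\|\le1$ and the regret of the round is at least $\gamma k/4$. The regret of every round is nonnegative, so
$$\mathbb E\big[R_T\mathbf 1\{\|\theta\|\le1\}\big]\ge c\gamma kT=c\beta\sqrt{kT}.$$
Some $\theta$ in the unit ball has conditional expected regret at least this large. ∎

## C Proofs for Many Clients

*Proof of Theorem 1.* By Proposition 1 and (1), it suffices to prove detachability for the parameters of Section 5.1. Fix a round in a null phase $\ell$ and a party $i$. Define $P^i$ by changing only that party's mean rewards on nonblank actions:

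- a decoy $x_a$ of any phase up to $\ell$ has mean $\gamma\langle x_a,\vartheta_{<\ell}\rangle$;
- the planted action of a phase $j<\ell$ has mean $\gamma\zeta_j$.

These means are functions of $(V,H_i)$. So $dP^i/dP^\circ$ is given by (4) with the $i$-th factor replaced by a function of $(V,H_i)$. The rectangle property then gives the required conditional independence.

On a decoy, the mean has shifted by $\gamma\langle x_a,w_\ell+u\rangle$, where $x_a$ is standard Gaussian and independent of $w_\ell+u$. On a planted action, it has shifted by $\gamma$ times an $N(0,Lk)$ variable. There are at most $KL\le d^8$ actions. Thus all shifts are at most $C\gamma\sqrt{Lk\iota}$ with probability $1-O(d^{-2})$. On that event,
$$\sum_\tau\Delta_\tau^2\le Cn\gamma^2Lk\iota\le\frac{C\iota\beta^2(\beta^2+1)}m\le\frac C{\iota^2}.$$
Lemma 4 gives $P\preceq P^i$. ∎

## D Supporting Lemmas and Proofs for Few Clients

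We use the parameters of Section 6.1. Thus $L=O(1+m/\iota^3)$, $ms\ge ck/\iota$ and $\gamma^2n=4/(k\iota^3)$. Suppose party $j$ has pulled the nonblank entry $a$ exactly $n_a$ times. For a real function $f$ on nonblank entries, define the seminorm
$$\|f\|_j^2=\min_\varphi\Big\{\gamma^2\sum_an_a(f_a-\langle y_a,\varphi\rangle)^2+\|\varphi\|^2/\sigma_\varphi^2\Big\}.$$
By (3), $e^\top A_je=\|f\|_j^2$ for $f_a=\langle x_a,e\rangle$.

**Lemma 12.** *For every allocation of at most $n$ pulls,*
$$\|f\|_j^2\le\frac4{k\iota^3}\max_af_a^2\qquad\text{and}\qquad\|f\|_j^2\le\frac{C\iota^2L}{k^2}\max_{|S|\le s}\sum_{a\in S}f_a^2 .$$
*Consequently, $A_j\prec\lambda I$ always holds, for some $\lambda=O(\iota^2L/k)$.*

*Proof.* The first bound follows by taking $\varphi=0$.

For the second, denote the maximum over $S$ by $W^2$. Let $S_0$ contain the $s$ most pulled entries, or all nonblank entries if there are fewer. Nonblank entries satisfy (2). So there is a $\varphi$ with $\langle y_a,\varphi\rangle=f_a$ on $S_0$ and $\|\varphi\|\le2W/\sqrt h$. On any $s$ entries, the residual $f_a-\langle y_a,\varphi\rangle$ has Euclidean norm at most $W+2\sqrt h\,\|\varphi\|\le5W$. Outside $S_0$, the weights $n_a$ are at most $n/s$ and sum to at most $n$. Hence
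$$\|f\|_j^2\le\Big(\frac{25\gamma^2n}s+\frac4{h\sigma_\varphi^2}\Big)W^2\le\frac{C(\beta^2\iota+\iota^2)}{k^2}\,W^2 .$$
For $f_a=\langle x_a,e\rangle$, condition (2) gives $W^2\le4k\|e\|^2$, which proves the last claim. ∎

A direction chosen before the game receives much less precision than $\lambda$.

**Lemma 13.** *Let $e$ be drawn before the game, independently of $w_1,\dots,w_{\ell-1}$, and let phase $\ell$ be null. With probability $1-O(d^{-2})$, every party $j$ has $e^\top A_je\le C\|e\|^2/(k\iota^2)$ up to the end of that phase. This holds however the rewards are generated.*

*Proof.* Split $f_a=\langle x_a,e\rangle$ into its restriction to decoys and its restriction to the planted entries of earlier phases. By a Gaussian union bound, with probability $1-O(d^{-2})$ we have $\langle x_a,e\rangle^2\le C\iota\|e\|^2$ for all decoys and $\langle w_p,e\rangle^2\le C\iota\|e\|^2$ for all $p<\ell$.

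By the first bound of Lemma 12, the decoy part has squared seminorm at most $C\|e\|^2/(k\iota^2)$.

A nonblank planted entry satisfies $\|x_p^*-w_p\|^2\le L$. So the squares of the planted part sum to at most $CL(\iota+L)\|e\|^2$. By the second bound of Lemma 12, its squared seminorm is at most $C\iota^3L^3\|e\|^2/k^2$. This is of smaller order, since $L^3=O(d^{3/4})$. The triangle inequality completes the proof. ∎

*Proof of Theorem 2.* Again it suffices to prove detachability. Fix a round in a null phase $\ell$ and a party $i$.

**Removing $w_\ell$.** Let $P'$ be the law in which party $i$'s rewards use $\vartheta_{<\ell}+u$ in place of $\vartheta$. The total squared shift of its normalized rewards is $w_\ell^\top A_iw_\ell$. By Lemma 13 and the Gaussian norm bound $\|w_\ell\|^2\le4k$, this is $O(\iota^{-2})$ with probability $1-O(d^{-2})$. Lemma 4 gives $P\preceq P'$.

**Separating $u$.** Before the game, draw $z\sim N(\lambda u,\lambda I)$. By Lemmas 6 and 12, we can realize $P'$ by setting each normalized reward of party $i$ to $\langle g_\tau,\vartheta_{<\ell}\rangle$ plus the device's answer to $g_\tau$.

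We have $u\sim N(0,\sigma^2I)$ with $\sigma^2=L+1-\ell\le L$. Write $u=\bar u+u^\perp$, where $\bar u=\mathbb E[u\mid z]$. Then $u^\perp$ is independent of $z$, and $\bar u$ is a centered isotropic Gaussian with coordinate variance
$$\frac{\sigma^4\lambda}{1+\sigma^2\lambda}\le L^2\lambda .$$

Let $\bar u'$ be an independent copy of $\bar u$, also drawn before the game. Define $P^i$ by leaving party $i$ and its device unchanged, while all *other* parties use $\bar u'+u^\perp$ in place of $u$. Now $z$ is independent of $(w_\ell,\bar u'+u^\perp)$. By Lemma 6 again, this is the law in which party $i$'s rewards use $\vartheta_{<\ell}+u''$ for its own independent copy $u''$ of $u$. Its factor in (4) becomes $\mathbb E_{u''}E_i(\vartheta_{<\ell}+u'';H_i)$, a function of $(V,H_i)$. The rectangle property gives the required conditional independence.

It remains to compare $P'$ with $P^i$. The vector $e=\bar u-\bar u'$ is independent of $w_1,\dots,w_{\ell-1}$. It satisfies $\|e\|^2\le8L^2\lambda k=O(\iota^2L^3)$ with probability $1-O(d^{-2})$. By Lemma 13, with $P'$-probability $1-O(d^{-2})$ the total squared shift is
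$$\sum_{j\ne i}e^\top A_je\le\frac{CmL^3}k\le C\Big(\frac mk+\frac{m^4}{k\iota^9}\Big)=O(\iota^{-2}),$$
where the last step uses $m\le d^{1/4}$. Lemma 4 gives $P'\preceq P^i$, and therefore $P\preceq P^i$.

Proposition 1 now gives regret at least $c\beta\sqrt{dT}=c\sqrt{mdT}/\iota^{3/2}$. For $M\le d^{1/4}$ we have $m=M$, and (1) supplies the matching upper bound. ∎
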